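\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage[font=small,labelfont=bf]{caption}
\setlist{nosep,leftmargin=*}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SROIQ}{\mathcal{SROIQ}}
\newcommand{\SHOIF}{\mathcal{SHOIF}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\AB}{\mathcal{A}}
\newcommand{\NP}{\textup{\textsc{NP}}}
\newcommand{\NEXP}{\textup{\textsc{NExpTime}}}
\newcommand{\NTIME}{\mathrm{NTIME}}
\newcommand{\Cons}{\mathrm{Cons}}
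\newcommand{\Cmp}{\mathrm{Cmp}}
\newcommand{\sn}[1]{\mathit{#1}}
\newcommand{\ptr}{\sn{ptr}}
\newcommand{\nxt}{\sn{next}}
\newcommand{\hd}{\sn{head}}
\newcommand{\Sig}{\sn{Sig}}
\newcommand{\Leq}{\sn{Leq}}
\newcommand{\Idx}{\sn{Idx}}
\newcommand{\Cell}{\sn{Cell}}
\newcommand{\Node}{\sn{Node}}
\newcommand{\Last}{\sn{Last}}
\newcommand{\First}{\sn{First}}
\newcommand{\cri}[3]{\lbrack #1\rbrack\ #2\rightsquigarrow #3}

\title{\bfseries\Large Negative Assertions on Transitive Roles Make $\SROIQ$\\
NExpTime-Complete in Data Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The abduction and planning tools of Sharafi and Shahbazi keep a $\SROIQ$ terminology fixed, change the ABox and call a reasoner. The cost of a call is thus the data complexity of $\SROIQ$, which is usually quoted as \NP. The tools negate role assertions only on simple roles, and they bind the variables of a pattern only to named individuals. We determine what it costs to lift these two restrictions. We construct one $\SHOIF$ terminology for which consistency is \NEXP-complete when the input consists of atomic assertions and of negative assertions on transitive roles; such inputs are legal in OWL~2~DL. The worst-case cost is exponential in the number $m$ of negative assertions on non-simple roles. For every fixed $\SROIQ$ terminology and ABoxes $\AB$ without complex concepts, nondeterministic time $(2^m|\AB|)^{O(1)}$ suffices. For our terminology, $2^{\varepsilon m}|\AB|^{O(1)}$ does not suffice, for some $\varepsilon>0$. The infinite version of the construction gives a fixed $\SHOIF$ terminology and a fixed Boolean conjunctive query, containing transitive roles, whose entailment from atomic assertions is undecidable over unrestricted models. To our knowledge, the decidability of conjunctive query entailment in OWL~DL and OWL~2~DL was open.
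\end{abstract}

\section{Introduction}
\label{sec:intro}

Sharafi and Shahbazi \cite{source} give three tools for knowledge graphs that change over time: temporal projection, the abducer \textsc{DDA} and the planner \textsc{APT}. All three leave the logic to a $\SROIQ$ reasoner. They never modify the terminology, so in a given domain the relevant cost of a reasoner call is its \emph{data complexity}. For consistency in $\SROIQ$ this is usually quoted as \NP-complete \cite{kazakov,ph,bednarczyk}, far below the combined complexity.

The tools work under two restrictions. First, \textsc{DDA} negates its observations, and a footnote of \cite{source} confines negative role assertions $\neg R(a,b)$ to \emph{simple} roles. This excludes transitive roles, such as ``before'' or ``part of''. The footnote attributes the restriction to OWL~2~DL, but negative property assertions are not among the constructs for which the standard demands simple properties \cite[Section~11.2]{owlsyntax}. Second, the variables of rule bodies and goals range over individual names only. This leaves three questions.

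\begin{itemize}
\item \emph{What does negation cost?} Does a reasoner call stay in \NP{} if a state may contain $\neg R(a,b)$ for a transitive $R$?
\item \emph{How much negation is affordable?} Abduction adds a few negative assertions at a time, whereas one rule can insert one for every individual.
\item \emph{Can patterns refer to unnamed elements?} A goal such as ``there is an account with a card'' is naturally a conjunctive query, whose variables range over the whole model.
\end{itemize}

\paragraph{Approach.} A fixed terminology has a fixed number of nominals, so it seems unable to make an arbitrary unnamed element point to the $i$-th individual of the ABox. We show that negative assertions on transitive roles make this possible. Our models contain \emph{lists} of cells, and every cell points to an \emph{index}. Every index other than the nominal owns lists of its own and is identified by their length. A list that is too long closes a path that the ABox forbids. By induction, the cell at position $i$ of \emph{every} list points to the named individual $a_i$. Two lists can then be compared position by position. Finite lists serve as binary counters, and infinite lists as the rows of a tiling.

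\paragraph{A running example, in two steps.} Every list starts with a cell that points to the nominal $o=a_0$. Let its second cell point to $z$. A transitive role $R$ leads from $o$ through the two cells to $z$ and on into a list of $z$. Unless that list ends at its first cell, $R$ continues back to $o$. So $\neg R(o,o)$ leaves $z$ with a list of one cell. Inverse-functional roles allow only one owner of such a list, and the ABox makes $a_1$ an owner. Hence $z=a_1$. Now that all second cells point to $a_1$, an assertion $\neg R'(a_1,a_1)$ bounds the lists of the indices to which third cells point, and so on.

\paragraph{Contributions.}
\begin{enumerate}[label=\textbf{C\arabic*.}]
\item A fixed $\SHOIF$ terminology for which consistency of ABoxes without complex concepts is \NEXP-hard, if negative assertions on transitive roles are allowed (Theorem~\ref{thm:hard}). This problem is therefore not in \NP, without any complexity assumption.
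\item A matching upper bound for every fixed $\SROIQ$ terminology and such ABoxes. It is exponential only in the number of negative assertions on non-simple roles (Theorem~\ref{thm:upper}). For terminologies without the universal role, the problem is in \NP{} as soon as nominals, inverse roles or counting are absent (Proposition~\ref{prop:fragments}).
\item A fixed $\SHOIF$ terminology and a fixed conjunctive query with transitive roles for which entailment over unrestricted models is undecidable (Theorem~\ref{thm:undec}). The ABoxes in this result contain no negation.
\item The resulting bounds for abduction, planning and pattern evaluation in \cite{source} (Section~\ref{sec:tools}).
\end{enumerate}

\paragraph{Organisation.} Sections~\ref{sec:related} and~\ref{sec:prelim} give the background. Section~\ref{sec:lists} contains the construction on which both lower bounds rest. Section~\ref{sec:data} treats consistency, Section~\ref{sec:cq} queries and Section~\ref{sec:tools} the tools. Section~\ref{sec:discussion} states what remains open.

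\section{Related Work}
\label{sec:related}

\paragraph{Data complexity.} Consistency is \NP-complete in the data for $\mathcal{SHIQ}$ \cite{hms} and for the two-variable fragment with counting \cite{ph}. Bednarczyk \cite{bednarczyk} proves the same for the logics $\mathcal{ZIQ}$, $\mathcal{ZOQ}$ and $\mathcal{ZOI}$, which have path expressions. The bound for $\SROIQ$ comes from Kazakov's translation into the two-variable fragment \cite{kazakov}. That translation recovers a model by \emph{enlarging} the non-simple roles, so it does not preserve negative assertions on them. Our result concerns this case and leaves the known bound intact for the others. The OWL~2 documents list the data complexity of consistency as \NP-hard and open \cite{owlprofiles}.

\paragraph{Conjunctive queries.} Entailment is decidable for $\mathcal{SHIQ}$ \cite{ghls}, and more generally if one of nominals, inverse roles and counting is missing \cite{ceo}. With all three, Rudolph and Glimm \cite{rg} prove decidability for queries over simple roles, and Glimm, Kazakov and Lutz \cite{gkl} prove co-$2\NEXP$-hardness in combined complexity. The closest negative result is due to Rudolph \cite{rudolph}: over \emph{finite} models, entailment is undecidable for unions of conjunctive queries in $\SHOIF$ and for conjunctive queries in a fragment of $\SROIQ$. Over unrestricted models a chain of elements need never end, and our construction has to force its end by forbidden paths. We know of no earlier solution of this case, which \cite{owlprofiles} lists as open. Table~\ref{tab:related} gives an overview.

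\paragraph{Techniques.} That nominals, inverses and counting make further elements behave like nominals is well known \cite{hs,rg}. The use of a nominal and inverse-functional roles to turn counters into a torus is due to Tobies \cite{tobies}. Our upper bound uses the coloured star types and linear equations of Pratt-Hartmann \cite{ph}; we give a full proof because we need the dependence on the number of concept names. Proposition~\ref{prop:fragments} follows the path summaries of \cite{bednarczyk}. Merging a union of queries into one query by dummy matches is a standard device. The new ingredient is Lemma~\ref{lem:pointers}.

\begin{table}[t]
\centering\small
\caption{Known and new results. The bounds for consistency are worst-case data complexities.}
\label{tab:related}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Problem} & \textbf{Setting} & \textbf{Result}\\ \midrule
Consistency, $\SROIQ$ & only simple roles negated & \NP-complete \cite{kazakov,ph}\\
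Consistency, $\SHOIF$ to $\SROIQ$ & any role negated & \NEXP-complete (here)\\ \midrule
Queries, $\SROIQ$ & simple roles in the query & decidable \cite{rg}\\
Unions of queries, $\SHOIF$ & any role, finite models & undecidable \cite{rudolph}\\
Queries, $\SHOIF$ & any role, unrestricted models & undecidable (here)\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Knowledge bases}

We use the syntax and semantics of $\SROIQ$ \cite{hks}, without datatypes. A \emph{terminology} $\TB$ comprises the concept axioms and a regular set of role axioms. A role is \emph{non-simple} if it or its inverse has a subrole, possibly itself, that is transitive or is implied by a role chain; the universal role also counts as non-simple. The fragment $\SHOIF$ extends $\mathcal{ALC}$ by transitive roles, role inclusions, nominals, inverse roles and functionality of simple roles. It is contained in the logic of OWL~DL. Models may be infinite, and two names may denote the same element.

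\begin{definition}[Flat ABox, path denial]
An ABox is \emph{flat} if its assertions have the forms $A(a)$, $\neg A(a)$, $R(a,b)$, $\neg R(a,b)$, $a\approx b$ and $a\not\approx b$, for concept names $A$ and role names $R$. It is \emph{positive} if only $A(a)$ and $R(a,b)$ occur. A \emph{path denial} is an assertion $\neg R(a,b)$ with $R$ non-simple. For a fixed terminology $\TB$, the problem $\Cons(\TB)$ asks whether $\langle\TB,\AB\rangle$ is consistent, given a flat ABox $\AB$. We write $|\AB|$ for the size of $\AB$ and $m$ for its number of path denials.
\end{definition}

Flatness is the usual convention for data complexity, since a complex concept assertion can encode arbitrary concept inclusions. A \emph{Boolean conjunctive query} $q$ is an existentially quantified conjunction of atoms $A(x)$ and $R(x,y)$. It is entailed if it is true in every model.

\subsection{Removing role chains}

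A terminology is in \emph{normal form} if its axioms have the following forms, where $S,S'$ are role names or their inverses.
\begin{enumerate}[label=(N\arabic*)]
\item $A_1\sqcap\dots\sqcap A_i\sqsubseteq B_1\sqcup\dots\sqcup B_j$, \quad $A\equiv\exists S.\mathrm{Self}$, \quad $A\equiv\{c\}$;
\item $A\sqsubseteq\forall S.B$, \quad $S\sqsubseteq S'$, \quad $\mathrm{Disj}(S,S')$;
\item $A\sqsubseteq{\ge}n\,S.B$, \quad $A\sqsubseteq{\le}n\,S.B$.
\end{enumerate}

\begin{theorem}[\cite{hks,kazakov}]\label{thm:normal}
For every $\SROIQ$ terminology $\TB$ there are a terminology $\TB'$ in normal form over a larger vocabulary and, for each non-simple role name $R$, a finite automaton over the roles of $\TB'$ that accepts the one-letter word $R$, with the following properties. Call a path an \emph{$R$-path} if it is labelled by an accepted word.
\begin{enumerate}[label=(\alph*)]
\item Every model of $\TB$ expands to a model of $\TB'$ in which $R$ contains all pairs joined by an $R$-path.
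\item Every model of $\TB'$ becomes a model of $\TB$ when each non-simple $R$ is replaced by the set of pairs joined by an $R$-path.
\end{enumerate}
If $\TB$ does not use the universal role, then $\TB'$ has nominals, inverse roles, or number restrictions other than ${\ge}1$ only if $\TB$ has the same feature.
\end{theorem}

Here symmetry and asymmetry count as uses of inverse roles, and functionality as a number restriction. The universal role $U$ is covered by the axioms $\top\sqsubseteq\exists u.\{c\}$ and $u\circ u^-\sqsubseteq U$, with fresh $u$ and $c$.

\subsection{Tilings}

A \emph{domino system} is a finite set $D$ of tiles with relations $H_0,H_1\subseteq D^2$. Put $e_0=(1,0)$ and $e_1=(0,1)$. A \emph{tiling} of $\mathbb N^2$ or of the torus $(\mathbb Z/2^k)^2$ is a map $\theta$ into $D$ with $(\theta(p),\theta(p+e_d))\in H_d$ for all points $p$ and $d\in\{0,1\}$. It \emph{starts with} the word $w$ if $\theta(j,0)=w_j$ for $j<|w|$. The standard encodings of Turing machines give the following.

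\begin{theorem}[\cite{wang,bgg}]\label{thm:tilings}
(a) For every $L\in\NTIME(2^{O(n)})$ there are a domino system and a polynomial-time map $x\mapsto(w,k)$ with $1\le|w|\le k=O(|x|)$, such that $x\in L$ iff $(\mathbb Z/2^k)^2$ has a tiling that starts with $w$. (b) There is a domino system for which the set of nonempty words $w$ such that no tiling of $\mathbb N^2$ starts with $w$ is complete for the recursively enumerable sets.
\end{theorem}

\section{Lists That Point to Named Individuals}
\label{sec:lists}

\subsection{The terminology and the ABox}

For a concept $C$, a functional role name $r$ and a role $R$, the \emph{conditional inclusion} $\cri{C}{r}{R}$ abbreviates the axioms
\[
r'\sqsubseteq r,\qquad r'\sqsubseteq R,\qquad C\sqcap\exists r.\top\sqsubseteq\exists r'.\top,
\]
with a fresh role name $r'$. As $r$ is functional, they imply that every $r$-edge starting in $C$ is an $R$-edge. Conversely, if this holds, the axioms are satisfied by taking these edges for $r'$. The role $r'$ is simple and makes no other role non-simple.

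Below, $\sigma,b\in\{0,1\}$ and $\tau\in\{0,1,2\}$. We put $\bar0=1$ and $\bar1=\bar2=0$, so that $\bar\tau\ne\tau$. The terminology $\TB_0$ has one nominal $\{o\}$ and declares
\begin{itemize}
\item $\ptr$, $\nxt$ and $\hd_\tau$ functional,
\item $\nxt$, $\hd_\sigma$ and $\sn{key}_\sigma$ inverse-functional, and
\item $\Leq$ and the four roles $\Sig_{\sigma,b}$ transitive.
\end{itemize}
With the abbreviations
\[
Q_b=\exists\ptr.P_b,\qquad \Last=\neg\exists\nxt.\top,\qquad \First_\tau=\Cell_\tau\sqcap\exists\ptr.\{o\},
\]
its other axioms are the following. The first group says that consecutive cells point to indices of alternating parity, and it joins these indices by paths.
\begin{gather}
P_0\sqcap P_1\sqsubseteq\bot,\qquad \Cell_\tau\sqsubseteq\exists\ptr.\Idx\sqcap\forall\nxt.\Cell_\tau,\qquad Q_b\sqsubseteq\forall\nxt.Q_{1-b};\tag{L1}\\[3pt]
\ptr\sqsubseteq\Leq,\qquad \ptr^-\sqsubseteq\Leq,\qquad \nxt\sqsubseteq\Leq;\tag{L2}\\[3pt]
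\begin{gathered}
\cri{\Cell_\tau\sqcap Q_b}{\ptr}{\Sig_{\bar\tau,b}^-},\qquad \cri{\Cell_\tau\sqcap Q_b}{\nxt}{\Sig_{\bar\tau,b}},\\
\cri{\Cell_\tau\sqcap Q_{1-b}}{\ptr}{\Sig_{\bar\tau,b}}.
\end{gathered}\tag{L3}
\end{gather}
The second group gives an index one list of sort $0$ and one of sort $1$. It continues the paths into these lists and makes the last pointer of each list a key.
\begin{gather}
\Idx\sqcap\neg\{o\}\sqcap P_{1-b}\sqsubseteq\exists\hd_\sigma.(\First_\sigma\sqcap M_b),\qquad M_b\sqsubseteq\forall\nxt.M_b;\tag{L4}\\[3pt]
\begin{gathered}
\cri{P_{1-b}}{\hd_\sigma}{\Sig_{\sigma,b}},\qquad \cri{\Cell_\sigma\sqcap M_b}{\nxt}{\Sig_{\sigma,b}},\\
\cri{\Cell_\sigma\sqcap M_b\sqcap Q_b\sqcap\neg\Last}{\ptr}{\Sig_{\sigma,b}};
\end{gathered}\tag{L5}\\[3pt]
\cri{\Cell_\sigma\sqcap\Last}{\ptr}{\sn{key}_\sigma}.\tag{L6}
\end{gather}
Two sorts are used so that (L3) and (L5) can act on a list through different roles. Lists of sort $2$ belong to \emph{nodes}, the elements of $\Node$, and will carry the data.
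\begin{equation}
\begin{gathered}
\Node\sqsubseteq\exists\hd_2.\First_2,\\
\Cell_2\sqcap\exists\ptr.\sn{More}\sqsubseteq\neg\Last,\qquad \Cell_2\sqcap\exists\ptr.\sn{End}\sqsubseteq\Last.
\end{gathered}\tag{L7}
\end{equation}
In $\TB_0$ and in all its extensions below, the role hierarchy is acyclic and no transitive role has a proper superrole. So the functional and inverse-functional roles are simple, and the terminologies belong to both $\SHOIF$ and $\SROIQ$.

For $N\in\mathbb N\cup\{\infty\}$, the ABox $\AB_N$ has a name $a_i$ for every natural number $i\le N$, where $a_0=o$. It contains $\Idx(a_i)$ and $P_{i\bmod2}(a_i)$ for all these $i$, and $\sn{End}(a_N)$ if $N$ is finite. For $i<N$, $b=i\bmod 2$ and both $\sigma$, it also contains
\[
\sn{More}(a_i),\quad \Leq(a_i,a_{i+1}),\quad \neg\Leq(a_{i+1},a_i),\quad \Sig_{\sigma,b}(a_i,a_{i+1}),\quad \neg\Sig_{\sigma,b}(a_i,a_i).
\]
The infinite set $\AB_\infty$ is used only inside proofs.

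\subsection{Every list is anchored}

In a model of $\TB_0$, a \emph{list of sort $\tau$} is a maximal $\nxt$-path $y_0,y_1,\dots$ with $y_0\in\First_\tau$. It may be infinite. It \emph{ends at} $l$ if $y_l\in\Last$. The \emph{$\tau$-list of $z$} is the list of sort $\tau$ that starts at the $\hd_\tau$-successor of $z$, if there is one. We identify a name with the element that it denotes.

\begin{lemma}[Anchoring]\label{lem:pointers}
In every model of $\langle\TB_0,\AB_N\rangle$, if $y_l$ is the cell at position $l\le N$ of any list, then $\ptr(y_l)=a_l$. The $2$-list of a node ends at $N$ if $N$ is finite, and is infinite otherwise.
\end{lemma}
\begin{proof}
Let $j<i\le N$. Then $\Leq(a_j,a_i)$ holds by transitivity. On the other hand $\Leq(a_i,a_j)$ fails, because it would imply $\Leq(a_i,a_{i-1})$. In particular the $a_i$ are pairwise distinct.

We prove the first claim for all lists at once, by induction on the position. Position $0$ is settled by the definition of $\First_\tau$. Let $i<N$, and assume the claim for all positions up to $i$. Call an element \emph{$\sigma$-short} if it has a $\sigma$-list that ends at a position at most $i$.

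\emph{Step 1. Let $j\le i$ and $b=j\bmod2$. If $z\in\Idx\sqcap P_{1-b}$, $z\ne o$ and $\Sig_{\sigma,b}(a_j,z)$, then $z$ is $\sigma$-short.} By (L4) and (L1), $z$ has a $\sigma$-list $x_0,x_1,\dots$ inside $\Cell_\sigma\sqcap M_b$. Suppose that $z$ is not $\sigma$-short. Then $x_j$ exists and is not in $\Last$. It points to $a_j$ by the induction hypothesis, so $x_j\in Q_b$. By (L5), the sequence $z,x_0,\dots,x_j,a_j$ is a path of $\Sig_{\sigma,b}$-edges. Transitivity gives $\Sig_{\sigma,b}(a_j,a_j)$, which $\AB_N$ denies.

\emph{Step 2. The $\sigma$-short elements are exactly $a_1,\dots,a_{i+1}$.} These $i+1$ distinct elements are $\sigma$-short by Step~1 and the assertions of $\AB_N$. Now let the $\sigma$-lists of $z$ and $z'$ end at the same position $l\le i$. Both last cells point to $a_l$ by the induction hypothesis. By (L6) both have a $\sn{key}_\sigma$-edge to $a_l$, so they are equal. As $\nxt$ and $\hd_\sigma$ are inverse-functional, the two lists are equal and $z=z'$. Hence there are at most $i+1$ elements that are $\sigma$-short.

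\emph{Step 3. Position $i+1$.} Let a list of sort $\tau$ have cells $y_i$ and $y_{i+1}$. Put $z=\ptr(y_{i+1})$ and $b=i\bmod2$. Since $\ptr(y_i)=a_i$, (L1) gives $z\in\Idx\sqcap P_{1-b}$, and so $z\ne a_i$. By (L2), the path $a_i,y_i,y_{i+1},z$ gives $\Leq(a_i,z)$, so $z\ne a_j$ for all $j<i$. In particular $z\ne o$. By (L3), the same path gives $\Sig_{\bar\tau,b}(a_i,z)$. Thus $z$ is $\bar\tau$-short by Step~1, and Step~2 leaves only $z=a_{i+1}$.

The second claim follows from the first and (L7).
\end{proof}

\subsection{The standard model}

\begin{definition}[Standard model]
Let $V$ be a set. The interpretation $\mathcal I(N,V)$ has as pairwise distinct elements the indices $a_i$ ($i\le N$), the nodes $g\in V$, and the cells of the following disjoint lists:
\begin{itemize}
\item for every $i\ge1$ and both $\sigma$, a $\sigma$-list of $a_i$ with positions $0,\dots,i-1$, whose cells are in $M_{(i-1)\bmod2}$;
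\item for every $g\in V$, a $2$-list of $g$ with all positions $l\le N$.
\end{itemize}
The cells of sort $\tau$ form $\Cell_\tau$, and a cell at position $l$ points to $a_l$. The concepts $\Idx$, $P_b$, $\sn{More}$ and $\sn{End}$ are as stated in $\AB_N$, and $\Node=V$. The remaining roles are the least relations required by the inclusions, the conditional inclusions, transitivity and the positive assertions.
\end{definition}

\begin{lemma}\label{lem:standard}
$\mathcal I(N,V)$ is a model of $\langle\TB_0,\AB_N\rangle$, and no element $x$ satisfies $\Sig_{\sigma,b}(x,x)$.
\end{lemma}
\begin{proof}
Axioms (L1)--(L7) hold by construction, and so do the functionality axioms for $\ptr$, $\nxt$ and $\hd_\tau$. The only $\sn{key}_\sigma$-edge into $a_l$ comes from the $\sigma$-list of $a_{l+1}$, so $\sn{key}_\sigma$ is inverse-functional. Give the value $l$ to $a_l$ and to all cells at position $l$. No $\Leq$-edge decreases this value, so $\Leq(a_{i+1},a_i)$ fails.

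Write $\equiv$ for congruence modulo $2$. The role $\Sig_{\sigma,b}$ is the transitive closure of the following edges:
\begin{enumerate}[label=(\roman*)]
\item $a_l\to a_{l+1}$ for $l\equiv b$;
\item in a list of a sort $\tau$ with $\bar\tau=\sigma$: the edges $a_l\to y_l$ and $y_l\to y_{l+1}$ for $l\equiv b$, and $y_l\to a_l$ for $l\not\equiv b$;
\item in the $\sigma$-list of $a_i$ with $i\not\equiv b$: the edges $a_i\to y_0\to\dots\to y_{i-1}$, and $y_l\to a_l$ for $l\equiv b$ and $l<i-1$.
\end{enumerate}
No list occurs in both (ii) and (iii), because $\bar\tau\ne\tau$. Edges between cells go forward in a list, so a cycle must visit an index. A path that joins two indices and has none in between is of one of two kinds. Either it leads from $a_l$ to $a_{l+1}$ with $l\equiv b$, or it leads from $a_i$ to $a_l$ with $i\not\equiv b$, $l\equiv b$ and $l\le i-3$. Give $a_i$ the rank $i$ if $i\equiv b$, and the rank $i-2$ otherwise. Both kinds of path decrease the rank strictly, so there is no cycle.
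\end{proof}

\subsection{Comparing two lists}

Let $N$ be odd or infinite. A node stores its $j$-th bit twice, in the cells $2j$ and $2j+1$. A true bit receives an edge from $a_{2j}$, and a false bit sends an edge to $a_{2j+1}$. Two connected lists that disagree then produce a path from $a_{2j}$ to $a_{2j+1}$.

For a functional role name $r$ and concepts $X,Y$, the axiom set $\Cmp(r,X,Y)$ uses fresh concept names $F_0,F_1$ and fresh transitive roles $E_0,E_1$:
\begin{gather}
\Node\sqsubseteq F_0\sqcup F_1,\qquad F_b\sqsubseteq\forall\hd_2.F_b\sqcap\forall\nxt.F_b\sqcap\forall r.F_{1-b};\tag{E1}\\[3pt]
\Cell_2\sqcap Q_0\sqcap Z\sqsubseteq\forall\nxt.Z\qquad\text{for }Z\in\{X,\neg X,Y,\neg Y\};\tag{E2}\\[3pt]
\begin{gathered}
s\sqsubseteq E_b\qquad\text{for }s\in\{\hd_2,\hd_2^-,\nxt,\nxt^-\},\\
\cri{F_b}{r}{E_b},\qquad\cri{F_b}{r}{E_b^-};
\end{gathered}\tag{E3}\\[3pt]
\begin{gathered}
\cri{Q_0\sqcap((F_b\sqcap X)\sqcup(F_{1-b}\sqcap Y))}{\ptr}{E_b^-},\\
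\cri{Q_1\sqcap((F_b\sqcap\neg X)\sqcup(F_{1-b}\sqcap\neg Y))}{\ptr}{E_b}.
\end{gathered}\tag{E4}
\end{gather}
Its \emph{denials} are the assertions $\neg E_b(a_{2j},a_{2j+1})$ for both $b$ and all $2j<N$. We say that $r$ \emph{copies $X$ to $Y$} if two conditions hold. First, in the $2$-list of every node, the cells $2j$ and $2j+1$ agree on $X$ and agree on $Y$. Second, whenever $g$ and $r(g)$ are nodes, cell $l$ of $g$ is in $X$ iff cell $l$ of $r(g)$ is in $Y$.

\begin{lemma}[Comparison]\label{lem:compare}
(a) In every model of $\langle\TB_0,\AB_N\rangle$ that satisfies $\Cmp(r,X,Y)$ and its denials, $r$ copies $X$ to $Y$.

(b) Expand $\mathcal I(N,V)$ so that $r$ is an injective function $V\to V$ that copies $X$ to $Y$. Suppose that $V$ has a partition into $V_0,V_1$ with $r(V_b)\subseteq V_{1-b}$. Then the fresh symbols can be interpreted so that $\Cmp(r,X,Y)$ and its denials hold.
\end{lemma}
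\begin{proof}
(a) By Lemma~\ref{lem:pointers}, cell $l$ of a node points to $a_l$ and lies in $Q_{l\bmod2}$. So (E2) gives the first condition. By (E1) there is a $b$ such that $g$ and its list are in $F_b$, while $r(g)$ and its list are in $F_{1-b}$. By (E3), $E_b$ leads from every cell of these two lists to every other. Suppose that the value of $X$ at the cells $2j,2j+1$ of $g$ differs from the value of $Y$ at the same cells of $r(g)$. By (E4), the list with the true value receives an $E_b$-edge from $a_{2j}$, and the other list sends one to $a_{2j+1}$. This contradicts a denial.

(b) Let $F_b$ consist of $V_b$ and the cells of its lists, and let $E_b$ be the transitive closure of the edges required by (E3) and (E4). The axioms then hold. An even index has no incoming edge and an odd index has no outgoing edge. So a path from $a_{2j}$ to $a_{2j+1}$ visits no other index. Its inner elements lie in a node $g\in V_b$, the node $r(g)$ and their two lists, or in a single node of $V_{1-b}\setminus r(V)$ and its list. Read $X$ on lists in $F_b$ and $Y$ on lists in $F_{1-b}$. The path enters at a cell $2j$ with the value true and leaves at a cell $2j+1$ with the value false. This is impossible, since $r$ copies $X$ to $Y$.
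\end{proof}

\section{The Data Complexity of Consistency}
\label{sec:data}

\subsection{The lower bound}

\begin{theorem}[Hardness]\label{thm:hard}
There is a $\SHOIF$ terminology $\TB_1$, with one nominal and nine transitive roles, such that $\Cons(\TB_1)$ is \NEXP-hard. For some $\varepsilon>0$, it cannot be decided in nondeterministic time $2^{\varepsilon m}|\AB|^{O(1)}$. Both statements hold for positive ABoxes extended by path denials. They also hold under the unique name assumption and over finite models.
\end{theorem}
\begin{proof}
Choose a \NEXP-hard language $L\in\NTIME(2^{O(n)})\setminus\NTIME(2^n)$. For instance, take the disjoint union of a padded \NEXP-complete language and a language in $\NTIME(2^{3n})\setminus\NTIME(2^{2n})$ \cite{sfm}. Let $(D,H_0,H_1)$ be the domino system of Theorem~\ref{thm:tilings}(a) for $L$.

\emph{The terminology.} For $d\in\{0,1\}$, and with $\oplus$ for exclusive or, abbreviate
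\begin{gather*}
B_d=\exists\ptr.\sn{Blk}_d,\qquad \sn{Keep}_d=\sn{Carry}_d\sqcap(Q_0\sqcup\sn{Bit}\sqcup\neg B_d),\\
\sn{Out}_d=\sn{Bit}\oplus(\sn{Carry}_d\sqcap B_d).
\end{gather*}
The terminology $\TB_1$ contains $\TB_0$ and the two sets $\Cmp(\sn{move}_d,\sn{Out}_d,\sn{Bit})$. It declares $\sn{move}_d$ functional and inverse-functional, and $\sn{org}$ inverse-functional. It has pairwise disjoint concept names $C_t$ for $t\in D$, and the axioms
\begin{gather}
\begin{gathered}
\sn{Blk}_0\sqcap\sn{Blk}_1\sqsubseteq\bot,\qquad \Node\sqsubseteq\exists\sn{move}_d.\Node\sqcap\forall\hd_2.\sn{Carry}_d,\\
\Cell_2\sqcap\sn{Keep}_d\sqsubseteq\forall\nxt.\sn{Carry}_d,\qquad \Cell_2\sqcap\neg\sn{Keep}_d\sqsubseteq\forall\nxt.\neg\sn{Carry}_d;
\end{gathered}\tag{G1}\\[3pt]
\Node\sqsubseteq\exists\sn{org}.\{o\}\sqcup\exists\hd_2.\sn{One},\qquad \sn{One}\sqsubseteq\sn{Bit}\sqcup\exists\nxt.\sn{One};\tag{G2}\\[3pt]
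\Node\sqsubseteq\bigsqcup_{t\in D}C_t,\qquad \Node\sqcap C_t\sqsubseteq\forall\sn{move}_d.\bigsqcup_{u:(t,u)\in H_d}C_u.\tag{G3}
\end{gather}

\emph{The ABox.} Given $(w,k)$, put $N=4k-1$. The ABox $\AB_{w,k}$ consists of
\begin{itemize}
\item $\AB_N$ and the denials of the two comparisons;
\item $\sn{Blk}_0(a_l)$ for $l<2k$, and $\sn{Blk}_1(a_l)$ for $2k\le l\le N$;
\item $\Node(g_0)$, $C_{w_j}(g_j)$ for $j<|w|$, and $\sn{move}_0(g_j,g_{j+1})$ for $j<|w|-1$.
\end{itemize}
It has $O(k)$ assertions, of which $m=3N+8k<20k$ are path denials.

\emph{From a model to a tiling.} By Lemmas~\ref{lem:pointers} and~\ref{lem:compare}(a), the list of a node $g$ has $4k$ cells and stores $2k$ bits in the concept $\sn{Bit}$. Read the first $k$ bits (block $0$) and the last $k$ bits (block $1$) as two numbers, least significant bit first. This defines a point $c(g)\in(\mathbb Z/2^k)^2$.

By (G1), the cells of a bit are in $\sn{Carry}_d$ iff all earlier bits of block $d$ are true. So $\sn{Out}_d$ spells the point $c(g)+e_d$, and Lemma~\ref{lem:compare}(a) gives
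\[
c(\sn{move}_d(g))=c(g)+e_d.
\]
As $g_0$ is a node, $c$ is surjective. If $c(g)=(0,0)$, the first cell of $g$ is not in $\sn{One}$, because the list is finite and has no true bit. By (G2), $g$ then has an $\sn{org}$-edge to $o$. Hence only one node has the value $(0,0)$. If $c(g)=c(g')$, one sequence of moves takes both $g$ and $g'$ to that node, and inverse-functionality gives $g=g'$. Thus $c$ is a bijection, and (G3) defines a tiling of the torus. After a translation that takes $c(g_0)$ to $(0,0)$, it starts with $w$.

\emph{From a tiling to a model.} Take $\mathcal I(N,V)$ with $V=(\mathbb Z/2^k)^2$. Put $\sn{move}_d(p)=p+e_d$ and $g_j=(j,0)$, interpret $\sn{Blk}_d$ as asserted, and let the $C_t$ follow the tiling. On the list of $p$, let $\sn{Bit}$ spell $p$ and let $\sn{Carry}_d$ be as described above. Let $\sn{One}$ hold at the cells that have a true bit at or after them, and let $\sn{org}$ join only $(0,0)$ to $o$. Then (G1)--(G3) hold. Lemma~\ref{lem:standard} covers $\TB_0$ and $\AB_N$. Lemma~\ref{lem:compare}(b) covers the comparison for $\sn{move}_d$, with $V$ partitioned by the parity of coordinate $d$. This model is finite and keeps all names distinct.

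So $L$ reduces to $\Cons(\TB_1)$ in polynomial time, with $m\le K|x|$ for a constant $K$. An algorithm with $\varepsilon=1/(2K)$ would accept $L$ in time $2^{n/2}n^{O(1)}$, contrary to the choice of $L$.
\end{proof}

\subsection{The upper bound}

Fix $\TB$ and take $\TB'$ from Theorem~\ref{thm:normal}. We may assume that the ABox $\AB$ is nonempty and avoids the new symbols of $\TB'$. By that theorem, $\langle\TB,\AB\rangle$ is consistent iff
\begin{quote}
($*$) some model of $\TB'$ satisfies the assertions of $\AB$ other than the path denials, and has no $R$-path from $a$ to $b$ for any path denial $\neg R(a,b)$ in $\AB$.
\end{quote}
For each path denial $\neg R(a,b)$, take a fresh concept name $X_p$ for each state $p$ of the automaton of $R$. Add $X_p\sqsubseteq\forall S.X_{p'}$ to $\TB'$ for each transition $(p,S,p')$. Replace the denial by $X_p(a)$ for the initial states $p$ and $\neg X_p(b)$ for the final states $p$. The resulting knowledge base $\langle\TB'',\AB''\rangle$ is consistent iff ($*$) holds: each $X_p$ must contain the elements reached from $a$ in state $p$, and it may be taken to contain nothing else. The terminology $\TB''$ is in normal form and has $O(m+1)$ concept names. Its roles and its axioms (N3) do not depend on $\AB$. Let $\kappa$ be the sum of the numbers in (N3).

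\begin{theorem}[Upper bound]\label{thm:upper}
For every $\SROIQ$ terminology $\TB$, the problem $\Cons(\TB)$ can be decided in nondeterministic time $(2^m|\AB|)^{O(1)}$, with constants that depend on $\TB$. Hence it is in \NEXP, and it is in \NP{} on ABoxes with $m=O(\log|\AB|)$.
\end{theorem}
\begin{proof}
We decide the consistency of $\langle\TB'',\AB''\rangle$. The \emph{label} of an element lists the concept names of $\TB''$ that contain it and the roles of $\TB''$ that have a loop at it. The \emph{link} $e$ from an element to another lists the roles of $\TB''$, including inverses, that contain the pair. The link in the other direction is $e^-$.

A \emph{type} $t$ consists of a label, a flag ``named'' or ``unnamed'', a colour $\gamma(t)\in\{0,\dots,2(\kappa+\kappa^2)\}$ and a set $\Gamma(t)$ of colours. Types $t,t'$ are \emph{mutual} if $\gamma(t')\in\Gamma(t)$ and $\gamma(t)\in\Gamma(t')$. A \emph{star} is a type together with a multiset of at most $\kappa$ \emph{rays} $(e,t')$. There are $2^{O(m+1)}$ stars.

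\emph{Certificates.} A certificate has three components: a finite interpretation $\mathcal D$ whose elements are the denotations of the individual names; for each element of $\mathcal D$, a star whose type is named and carries the label of that element; and for each star $s$ of unnamed type, a number $n_s\in\mathbb N\cup\{\infty\}$. The \emph{elements} of the certificate are those of $\mathcal D$ and $n_s$ copies of each $s$. We require the following, for every element $x$, its type $t$, and each of its rays $(e,t')$.
\begin{enumerate}[label=(V\arabic*)]
\item $\mathcal D$ satisfies $\AB''$, (N1) and (N2). If $t$ is unnamed, its label satisfies (N1) and (N2) at an element that is not a nominal, loops included. The link $e$ between the labels of $t$ and $t'$ satisfies (N2) in both directions. The types $t,t'$ are not both named.
\item The element $x$ satisfies (N3) when we count its loops, its rays and, if it is named, its edges to other elements of $\mathcal D$.
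\item $\gamma(t')\in\Gamma(t)\setminus\{\gamma(t)\}$. If $t,t'$ are mutual, then $x$ has no other ray of type $t'$.
\item If $t,t'$ are not mutual, no at-most restriction that applies to $t'$ counts a neighbour of type $t$ with link $e^-$. Moreover, there are at least as many elements of type $t'$ as $x$ has rays of type $t'$.
\end{enumerate}
In addition:
\begin{enumerate}[label=(V\arabic*),start=5]
\item For all mutual $t,t'$ and all $e$, the number of elements of type $t$ with a ray $(e,t')$ equals the number of elements of type $t'$ with a ray $(e^-,t)$.
\end{enumerate}

\emph{A model gives a certificate.} Take a countable model. For each element $x$, collect $n$ witnesses for each restriction ${\ge}n\,S.B$ that (N3) imposes on $x$, and all $S$-successors in $B$ for each imposed restriction ${\le}n\,S.B$. Let $W(x)$ be this set with $x$ removed. Then $|W(x)|\le\kappa$.

Join $x$ to every other element that it reaches in one or two $W$-steps. This digraph has out-degree at most $\kappa+\kappa^2$, so each finite subgraph has a vertex of total degree at most $2(\kappa+\kappa^2)$. By induction and compactness it has a proper colouring $\gamma$ with the available colours. Put $\Gamma(x)=\gamma(W(x))$; this completes the type of $x$. For $y\in W(x)$, the types of $x$ and $y$ are mutual iff $x\in W(y)$, since an element of $W(y)$ with the colour of $x$ must be $x$.

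Let $\mathcal D$ be the restriction of the model to the named elements. Give $x$ one ray for each $y\in W(x)$, unless both are named, and let $n_s$ count the unnamed elements with star $s$. Then (V1) and (V2) hold. If $y\in W(x)$ and $x\in W(y)$, every other element of $W(x)$ is two steps from $y$ and has a different colour; this gives (V3). If $x\notin W(y)$, no at-most restriction imposed on $y$ counts $x$; this gives the first half of (V4), and the elements of $W(x)$ give the second half. For (V5), both sides are zero if both types are named. Otherwise both count the pairs $(x,y)$ of types $t,t'$ with link $e$, $y\in W(x)$ and $x\in W(y)$.

\emph{A certificate gives a model.} Start with its elements, their labels and the edges of $\mathcal D$. Symbols that occur only in $\AB''$ are interpreted as in $\mathcal D$. For each unordered pair of triples $(t,e,t')$, $(t',e^-,t)$ with $t,t'$ mutual, choose a bijection as in (V5) and join the matched elements by $e$. For the other rays $(e,t')$ of an element $x$, choose distinct targets of the required types by (V4), and join $x$ to each by the link of the ray.

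By (V1) and (V3), no new edge is a loop or lies inside $\mathcal D$. No pair $x,y$ receives two links. Indeed, if their types are mutual, $x$ has at most one ray of the type of $y$. If they are not, then by (V3) at most one of $x,y$ has rays of the type of the other, and its targets are distinct. So $\AB''$, (N1) and (N2) hold by (V1). An element has the neighbours counted in (V2), and possibly further neighbours that chose it as a target. By (V4) its at-most restrictions do not count the latter. So (N3) holds.

\emph{Running time.} Guess $\mathcal D$ and its stars, and guess for each $n_s$ whether it is zero, finite and positive, or infinite. An equation of (V5) that contains an infinite variable must have one on each side, and is then dropped. An inequality of (V4) with an infinite variable is dropped. The remaining numerical conditions form an integer linear system of size $(2^m|\AB|)^{O(1)}$, and solvability of such systems is in \NP{} \cite{papadimitriou}. All other conditions are checked directly.
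\end{proof}

\subsection{Which features are needed}

\begin{proposition}\label{prop:fragments}
Let $\TB$ be a $\SROIQ$ terminology without the universal role. If $\TB$ has no nominals, or no inverse roles, or no number restrictions, then $\Cons(\TB)$ is in \NP, for any number of path denials.
\end{proposition}
\begin{proof}
The knowledge base $\langle\TB'',\AB''\rangle$ belongs to $\mathcal{ZIQ}$, $\mathcal{ZOQ}$ or $\mathcal{ZOI}$. If it is consistent, it therefore has a \emph{quasi-forest model} (\cite{ceo}; see \cite[Lemma~1]{bednarczyk}). The domain of such a model is a forest whose roots are the named elements. Every edge is a loop, joins two roots, joins a parent and a child, or has a nominal of the terminology at one end. So ($*$), if true, is witnessed by a model of this shape.

The \emph{part} of a root $a$ is the set of its proper descendants. Its \emph{border} consists of $a$ and the nominals of $\TB'$; every edge that leaves the part ends there. The \emph{profile} of the part records
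\begin{itemize}
\item the equalities among the border elements, and their labels over $\TB'$;
\item for each border element and each axiom (N3), its number of counted successors in the part, truncated at $\kappa+1$;
\item for all border elements $x,y$ and automaton states $p,p'$, whether the automaton can pass from $p$ to $p'$ along a path from $x$ to $y$ whose interior is nonempty and lies in the part.
\end{itemize}
The set of profiles that occur in quasi-forest models of $\TB'$ is finite and depends only on $\TB$, so it can be built into the algorithm.

Guess the interpretation $\mathcal D$ on the named elements and, for each of them, a profile from this set that agrees with $\mathcal D$. Check (N1), (N2) and the assertions other than path denials in $\mathcal D$. Check (N3) by adding the recorded numbers to those in $\mathcal D$. Check each path denial by reachability in the product of $\mathcal D$ and the automaton, with the recorded paths as extra edges. A quasi-forest witness of ($*$) passes these polynomial-time tests. Conversely, if the tests succeed, attach to $\mathcal D$ a disjoint copy of a part with each guessed profile. The elements of a part keep their neighbourhoods, so the result witnesses ($*$).
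\end{proof}

\section{Conjunctive Queries}
\label{sec:cq}

An ABox denies finitely many paths. A model that falsifies a query must avoid a path at \emph{all} its elements, which lets us use Lemma~\ref{lem:pointers} with $N=\infty$.

\begin{theorem}[Undecidability]\label{thm:undec}
There are a $\SHOIF$ terminology $\TB_2$ with one nominal and a Boolean conjunctive query $q$, containing transitive roles, such that the following problem is undecidable: given a positive ABox $\AB$, does $\langle\TB_2,\AB\rangle\models q$ hold over unrestricted models? The problem is complete for the recursively enumerable sets, with or without the unique name assumption.
\end{theorem}
\begin{proof}
The problem is a case of first-order entailment and hence recursively enumerable. For hardness, take the domino system $(D,H_0,H_1)$ of Theorem~\ref{thm:tilings}(b).

\emph{The terminology.} $\TB_2$ contains $\TB_0$ and has two further functional roles, $\sn{succ}$ and $\sn{up}$. The first generates the indices:
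\begin{equation}
\begin{gathered}
\{o\}\sqsubseteq\Idx\sqcap P_0,\qquad \Idx\sqcap P_b\sqsubseteq\exists\sn{succ}.(\Idx\sqcap P_{1-b}),\\
\Idx\sqsubseteq\sn{More}\sqcap\exists\sn{hub}.\{o\},\qquad \sn{succ}\sqsubseteq\Leq,\qquad \cri{P_b}{\sn{succ}}{\Sig_{\sigma,b}},\\
\sn{succ}\sqsubseteq\sn{adj},\qquad \cri{P_0}{\sn{succ}}{\sn{pair}}.
\end{gathered}\tag{U1}
\end{equation}
The second leads from one row to the next. A cell carries its own tile in pairwise disjoint concept names $C_t$, and the tile above it in concept names $U_t$:
\begin{equation}
\begin{gathered}
\Node\sqsubseteq\exists\sn{up}.\Node,\qquad \Cell_2\sqsubseteq\bigsqcup_{(t,u)\in H_1}(C_t\sqcap U_u),\\
C_t\sqcap Q_1\sqsubseteq\forall\nxt.\bigsqcup_{u:(t,u)\in H_0}C_u.
\end{gathered}\tag{U2}
\end{equation}
Finally, $\TB_2$ contains $\Cmp(\sn{up},U_t,C_t)$ for each $t\in D$.

\emph{The query.} Let $\varphi_1(x,y),\dots,\varphi_n(x,y)$ be the formulas
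\[
\Sig_{\sigma,b}(x,x),\qquad \sn{adj}(x,y)\wedge\Leq(y,x),\qquad \sn{pair}(x,y)\wedge E(x,y),
\]
for all $\sigma,b$ and all transitive roles $E$ of the comparisons. With fresh roles $\sn{sel}_i$, let $q$ be the existential closure of
\[
\bigwedge_{i=1}^n\bigl(\sn{sel}_i(v,v_i)\wedge\sn{hub}(x_i,v_i)\wedge\varphi_i(x_i,y_i)\bigr).
\]

\emph{The ABox.} For a nonempty word $w$, the positive ABox $\mathcal B_w$ consists of
\begin{itemize}
\item $\Node(g)$, $\hd_2(g,c_0)$, $\nxt(c_l,c_{l+1})$ for $l<2|w|-1$, and $C_{w_j}(c_{2j})$ for $j<|w|$;
\item $R(z,z)$, for $R=\sn{hub}$ and for every role $R$ that occurs in some $\varphi_i$;
\item $\sn{sel}_i(s_i,o)$ for all $i$, and $\sn{sel}_j(s_i,z)$ for all $j\ne i$.
\end{itemize}
We show that $\langle\TB_2,\mathcal B_w\rangle\not\models q$ iff some tiling of $\mathbb N^2$ starts with $w$.

\emph{From a countermodel to a tiling.} Take a model in which $q$ is false. Then $\varphi_i(x,y)$ fails for all $i$, all $x\in\Idx$ and all $y$. Otherwise $q$ would be true with $v=s_i$, $v_i=o$, $x_i=x$, $y_i=y$ and all other variables mapped to $z$.

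Put $a_0=o$ and $a_{l+1}=\sn{succ}(a_l)$. By (U1), these elements satisfy the positive assertions of $\AB_\infty$. As the $\varphi_i$ fail, they also satisfy its negative assertions and the denials of all comparisons. By Lemma~\ref{lem:pointers}, each node $\sn{up}^i(g)$ has an infinite list. By (U2) and Lemma~\ref{lem:compare}(a), its cells $2j$ and $2j+1$ lie in the same $C_t$, for exactly one $t$. Put $\theta(j,i)=t$.

The last axiom of (U2) gives the horizontal condition. For the vertical condition, cell $2j$ of $\sn{up}^i(g)$ lies in some $U_u$ with $(\theta(j,i),u)\in H_1$. As $\sn{up}$ copies $U_u$ to $C_u$, we get $\theta(j,i+1)=u$. By functionality, $c_0,c_1,\dots$ are the first cells of $g$, so $\theta$ starts with $w$.

\emph{From a tiling to a countermodel.} Take $\mathcal I(\infty,V)$ with $V=\mathbb N$, and put $\sn{up}(i)=i+1$ and $\sn{succ}(a_l)=a_{l+1}$. Let $\sn{adj}$, $\sn{pair}$ and $\sn{hub}$ be the least relations required by (U1). The edges that (U1) requires for $\Leq$ and $\Sig_{\sigma,b}$ are already present. Put the cells $2j$ and $2j+1$ of node $i$ into $C_{\theta(j,i)}$ and $U_{\theta(j,i+1)}$. Let $g$ denote node $0$ and $c_l$ its cell $l$. Apply Lemma~\ref{lem:compare}(b) to each comparison, with $V$ partitioned by parity. Together with Lemma~\ref{lem:standard}, this gives a model of $\TB_2$ in which no $\varphi_i(x,y)$ holds for an index $x$.

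Add $z,s_1,\dots,s_n$ as new elements that lie in no concept name and have only the asserted edges. The left side of every concept inclusion requires a concept name, the nominal, or an outgoing edge of a functional role, so none applies to them. The roles of the new edges have no proper superroles and no functionality axioms, and the loops at $z$ preserve transitivity. So we have a model of $\langle\TB_2,\mathcal B_w\rangle$, with all names distinct. A match of $q$ would send $v$ to some $s_i$, hence $v_i$ to $o$ and $x_i$ to an index. Then $\varphi_i(x_i,y_i)$ fails, so there is no match.
\end{proof}

\section{Consequences for Abduction and Planning}
\label{sec:tools}

We recall the notions of \cite{source} that are needed. \textsc{DDA} forms hypotheses from assertions over the concepts and roles of the terminology and the observations. Each of its reasoner calls concerns the ABox, extended by one negated assertion or by a subset of a hypothesis. A \emph{rule} has a body and templates of assertions to delete and to insert. When an event of its action occurs, the templates are applied for every assignment of individual names under which the atoms of the body are entailed. We consider rules without further side conditions. A \emph{plan} is a sequence of actions, without assumptions, in which every action fires, every state is consistent and the goal holds at the end.

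\begin{corollary}[Abduction]\label{cor:dda}
Fix a $\SROIQ$ terminology. Let the ABox $\AB$ and the observations be flat, with non-simple roles allowed, and let hypotheses have at most $h$ atoms. Then every reasoner call of \textup{\textsc{DDA}} reduces to a consistency check that takes nondeterministic time polynomial in $2^{m+h}$ and in the size of the input.
\end{corollary}
\begin{proof}
Introduce a concept name for each subconcept of the terminology. An entailment check is a consistency check with one more negated assertion. So each call concerns a flat ABox with at most $m+h+2$ path denials, and Theorem~\ref{thm:upper} applies.
\end{proof}

For logarithmic $m+h$, observations on transitive roles thus leave the checks in \NP. Rules behave differently, because a single step can insert many path denials.

\begin{corollary}[Planning]\label{cor:plans}
(a) Fix a $\SROIQ$ terminology, a goal, a bound on the plan length and rules that insert no path denials. For flat initial ABoxes without path denials and without events, plan existence is in $\mathrm P^{\mathrm{NP}}$.

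(b) There are a $\SHOIF$ terminology, an atomic goal and one rule, which inserts path denials, deletes nothing and creates no individuals, such that the existence of a plan of length one is \NEXP-hard for consistent positive initial ABoxes.
\end{corollary}
\begin{proof}
(a) There are polynomially many candidate plans. Each of the constantly many steps enlarges the ABox polynomially and needs polynomially many checks. The complex concepts of the rules and the goal can be named in the terminology. Every check then concerns a flat ABox with a bounded number of path denials, so Theorem~\ref{thm:upper} applies.

(b) Use $\TB_1$ and the goal $\sn{Done}(o)$. From $\AB_{w,k}$, remove the path denials and $\Node(g_0)$, and add $\sn{adj}_{i\bmod2}(a_i,a_{i+1})$ for $i<N$. Here $\sn{Done}$, $\sn{adj}_0$, $\sn{adj}_1$ and the vocabulary of events are fresh. Besides its event atoms, the rule has the body $\sn{adj}_0(x_0,y_0)\wedge\sn{adj}_1(x_1,y_1)$. It inserts
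\[
\sn{Done}(o),\quad\Node(g_0),\quad\neg\Leq(y_b,x_b),\quad\neg\Sig_{\sigma,b}(x_b,x_b),\quad\neg E(x_0,y_0),
\]
for all $\sigma,b$ and the four transitive roles $E$ of the comparisons.

The initial state has a model, also with the event scheduled: add the remaining individuals and assertions to $\mathcal I(N,\emptyset)$. In this model the names are distinct, $\sn{Done}$ is empty and $\sn{adj}_b$ contains only the stated pairs. So the goal does not hold initially, and the rule fires exactly on the stated pairs. The next state is $\AB_{w,k}$ together with positive assertions over fresh symbols. A plan therefore exists iff $\langle\TB_1,\AB_{w,k}\rangle$ is consistent.
\end{proof}

Finally, \cite{source} derives pattern evaluation from entailment checks by trying all assignments of names. Theorem~\ref{thm:undec} shows that no reasoner can extend this ability to arbitrary patterns whose variables range over unnamed elements. Under that reading it is undecidable whether a goal already holds in the initial state, even for one fixed terminology and one fixed goal.

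\section{Discussion and Conclusion}
\label{sec:discussion}

The \NP{} bound on the data complexity of $\SROIQ$ depends on a restriction that OWL~2~DL does not impose. Without it, the worst case is \NEXP-complete, and the nondeterministic time is $2^{\Theta(m)}$, up to polynomial factors, in the number $m$ of path denials. If the forbidden paths are given by a query, they apply to infinitely many elements, and the problem becomes undecidable. Both results come from the anchoring lemma, in which each element that has been pinned down is used to pin down the next.

\paragraph{Limitations.}
\begin{itemize}
\item \emph{Worst case.} The lower bounds concern the terminologies $\TB_1$ and $\TB_2$. They do not say that a given ontology in use is hard.
\item \emph{Number of transitive roles.} $\TB_1$ has nine and $\TB_2$ has $5+2|D|$. We did not minimise these numbers, and we make no claim for a single transitive role.
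\item \emph{Scope of the upper bounds.} They are proved for $\SROIQ$ over unrestricted models. They do not cover the datatypes and keys of OWL~2.
\end{itemize}

\paragraph{Future work.} Our construction uses paths of unbounded length and a role hierarchy. It leaves open the data complexity of path denials on roles defined by non-recursive chains, and the decidability of conjunctive queries with transitive roles but without role inclusions.

\end{document}
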